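\documentclass[review,number]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\aC}{\mathrm{C}}
\newcommand{\aD}{\mathrm{D}}
\newcommand{\Start}{\mathrm{START}}
\newcommand{\End}{\mathrm{END}}

\begin{document}

\begin{frontmatter}

\title{Undecidability of the collapse of many-valued assessment rules under private information in indirect reciprocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In indirect reciprocity, observers use an assessment rule to turn the actions they see into images of the actors. Some rules tolerate private information. Others collapse: under stern-judging, everyone ends up being judged good at random with probability $1/2$. This paper asks which rules collapse. We consider second-order rules with any finite number of images, at equilibrium in an infinite well-mixed population. Missed observations and assessment errors become rare, while intended help fails at a fixed positive rate. If intended refusals also fail at a fixed positive rate, a connected rule without redundant images keeps observers in agreement exactly when it can repair every mismatch. In the standard model, where refusals never fail, we prove that no algorithm can answer the question. From any two-counter machine we build a rule that, under public information and from a suitable all-good start, gives the same verdicts as stern-judging. If the machine outputs 0, private information has no effect in the limit. If it outputs 1, opinions become random up to any prescribed tolerance. Either missed observations or assessment errors suffice. It follows that no computable polynomial closure of the moment equations approximates all rules, and that resistance to defectors is undecidable.
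\end{abstract}

\end{frontmatter}

\section{Introduction}

People often help strangers who will never return the favor. Such help is costly, so selection should remove it unless someone else rewards it. In indirect reciprocity the reward comes from third parties, who watch what a donor does, form an image of the donor, and later help those whose image is good \cite{Sugden86,Nowak98}.

The outcome depends on the assessment rule by which images are formed. When information is public, everyone holds the same image of a given person, and rules can be screened systematically. Ohtsuki and Iwasa found the leading eight in this way \cite{Ohtsuki04}, and the search has been extended to three images \cite{Murase22}. Two of the leading eight, standing and stern-judging \cite{Kandori92,Pacheco06}, are of second order: they use only the donor's action and the recipient's image.

When information is private, one has to follow the image matrix, which lists the opinion of everyone about everyone \cite{Uchida10}. Sigmund pointed out the difficulty of analyzing it rigorously \cite{Sigmund12}. Uchida and Sasaki \cite{Uchida13} solved the case of stern-judging. In their moment equations the third-order term cancels, and the proportion of good images comes out as $1/2$, however rare missed observations and assessment errors are. They attributed this collapse to the inability of the rule to repair a mismatch between two observers, and they raised the same question for other rules.

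Much has since been learned about particular rules. Hilbe et al.\ \cite{Hilbe18} simulated the leading eight and studied their recovery from one disagreement. Okada et al.\ \cite{Okada18} solved the case of one observer per game. Fujimoto and Ohtsuki \cite{FO22,FO23,FO24} derived the distribution of reputations under binary rules when everyone observes every game. Murase and Hilbe \cite{Murase24} expressed the stability of binary second-order rules through the first two moments of this distribution. Finer scales of images have also been studied \cite{Lee21}, and they can restore cooperation where binary images fail \cite{Schmid23}. These results invite a search among richer rules, and such a search needs a general test for collapse.

In this paper we ask whether such a test exists for second-order rules with finitely many images. If both actions are subject to implementation errors at fixed rates, the explanation of Uchida and Sasaki becomes an exact criterion for agreement among observers, for connected rules without redundant images (Theorem~\ref{thm:repair}). Our main result concerns their own model, in which an intended refusal is always carried out. There, in the limit of rare missed observations and assessment errors, \emph{no algorithm can separate the rules that are unaffected from those that fall, up to a prescribed tolerance, into the random state of stern-judging} (Theorem~\ref{thm:main} and Corollary~\ref{cor}). This holds even among rules that judge exactly as stern-judging does under public information. It also rules out a general polynomial closure of the moment equations.

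Uncomputability in a limit of vanishing noise is known for cellular automata and tilings \cite{Marsan24,Gayral22}, where an infinite lattice provides the memory. Well-mixed chemical systems can simulate counter machines with numbers of molecules \cite{Soloveichik08}. In our model the rule is deterministic, each game reveals one binary action, and the public version is a finite Markov chain. The memory has to come from the disagreement itself. We borrow two devices: storing a counter value $n$ as a clock quantity proportional to $2^{-n}$ \cite{Henzinger98}, and comparing numbers by a competition between rare events \cite{Freivalds81}.

Section 2 presents the model and Section 3 the equilibrium of the image matrix. The results are proved in Section 4 and discussed in Section 5.

\section{The Model}

A well-mixed population of $N$ individuals plays donation games. In each game a donor $u$ and a recipient $v$ are drawn at random. Help ($\aC$) costs the donor $c>0$ and gives the recipient $b>c$. Refusal ($\aD$) leaves both payoffs unchanged.

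An \emph{assessment rule} consists of a finite set $S$ of images, a subset $G\subset S$ of good images, and two maps $f_\aC,f_\aD:S\to S$. Everybody uses the same rule. Individual $i$ holds an image $\beta_{ij}\in S$ of each individual $j$. For example, let $S=\{0,1\}$, $G=\{1\}$ and $f_\aD(\beta)=1-\beta$. Then $f_\aC(\beta)=\beta$ gives stern-judging, and $f_\aC(\beta)=1$ gives standing.

The donor intends to help if and only if $\beta_{uv}\in G$. Intended help fails with a fixed probability $\epsilon\in(0,1/2]$. An intended refusal turns into help with probability $\epsilon'\in[0,1/2]$. The model of \cite{Uchida13} has $\epsilon'=0$.

Each individual independently observes the game with probability $q\in(0,1]$. An observer $i$ who sees the action $\alpha$ replaces $\beta_{iu}$ by $f_\alpha(\beta_{iv})$. With probability $2\mu<1$, independently of the others, she records a uniformly random image instead. For two images this is the usual assessment error, which gives the opposite value with probability $\mu$. Those who do not observe the game keep their old image of $u$.

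The total imperfection of information is
\[
\eta=1-q(1-2\mu).
\]
Public information is the case $\eta=0$. In that case, with $\epsilon'=0$, both stern-judging and standing give the proportion $1/(1+\epsilon)$ of good individuals.

\section{Image matrix}

We describe a column of the image matrix $(\beta_{ij})$ by the probability vector $X$ on $S$ that gives the fraction of the population holding each image of that individual. The maps $f_\alpha$ act on such vectors by moving the mass at $s$ to $f_\alpha(s)$.

As in \cite{Uchida13}, we consider an infinite population at equilibrium. (Finite populations are treated in Remark~\ref{rem:finite}.) Let $X'$ and $X''$ be the columns of the donor and the recipient. Then
\begin{equation}
\Pr[\alpha=\aC\mid X',X'']=(1-\epsilon)X''(G)+\epsilon'(1-X''(G)).
\label{action}
\end{equation}
An \emph{equilibrium} is a law of $X$ such that, for independent copies $X'$ and $X''$,
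\begin{equation}
X\overset{d}{=}(1-q)X'+q(1-2\mu)f_\alpha X''+2q\mu U,
\label{equil}
\end{equation}
where $U$ is the uniform vector. The right-hand side defines a weakly continuous map on the laws on a simplex, so an equilibrium exists by the Schauder--Tychonoff theorem. Our results hold for all equilibria, and we do not need uniqueness.

The proportion of good images, and the probability that one random individual thinks well of a person while another does not, are
\[
r=\E X(G),\qquad r_{10}=\E\big[X(G)(1-X(G))\big].
\]
For stern-judging, the first two moments of Eq.~(\ref{equil}) are the equations of \cite{Uchida13}. For two images and $q=1$, Eq.~(\ref{equil}) is the equation of \cite{FO22}.

Let $\eta>0$. We follow a chain of games in which the donor of one game is the recipient of the next. Formally, Eq.~(\ref{equil}) says that an equilibrium is a stationary law of the Markov chain
\begin{equation}
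X_{n+1}=(1-\eta)f_{\alpha_n}X_n+\eta\,\xi_n .
\label{chain}
\end{equation}
Here $\alpha_n$ is drawn from $X_n$ as in Eq.~(\ref{action}), and $\xi_n$ is an independent copy of $((1-q)X'+2q\mu U)/\eta$. We use the stationary version with $n\in\mathbb Z$. We write $\mathcal F_n$ for the information up to time $n$, which includes $X_n$ but not $\alpha_n$ or $\xi_n$. Iterating gives
\begin{equation}
X_n=\sum_{k<n}\eta(1-\eta)^{n-1-k}\,f_{\alpha_{n-1}}\cdots f_{\alpha_{k+1}}\xi_k .
\label{cohort}
\end{equation}
We call the $k$th term the \emph{cohort born at step $k$}. It represents the individuals whose latest miss or error along the chain occurred at that step. Its mass is at most $\eta$, and it has processed all later actions correctly.

\section{Results}

\subsection{Repair of mismatches}

A \emph{word} is a finite sequence of actions, and it acts on images by composing the maps $f_\alpha$. A rule \emph{repairs mismatches} if any two images are sent to the same image by some word. This is the classical notion of a synchronizing automaton, and it can be checked by a search on pairs of images \cite{Volkov08}. Standing has this property and stern-judging does not.

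A rule is \emph{connected} if words lead from every image to every other. It is \emph{reduced} if, for any two distinct images, some word (possibly empty) makes exactly one of them good. For a connected rule and $\epsilon'>0$, public information gives an irreducible Markov chain on $S$. Let $\Pi$ be its transition matrix and $\pi$ its stationary law.

\begin{theorem}\label{thm:repair}
Fix $\epsilon,\epsilon'\in(0,1/2]$ and a connected, reduced rule. The following hold uniformly over $0<\eta\le1/2$ and all equilibria.
\begin{enumerate}
\item[(a)] If the rule repairs mismatches, then $r_{10}=O(\eta)$ and $r=\pi(G)+O(\eta)$.
\item[(b)] Otherwise $r_{10}$ is bounded below by a positive constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Given the past, each action has probability at least $e_0=\min(\epsilon,\epsilon')$.

(a) By merging images two at a time we obtain a word that sends all images to one. Its length is fixed, so the time since its latest occurrence began has a geometric tail, uniformly in $\eta$. All cohorts born before that occurrence hold the same image $s_n$ at time $n$, and $s_{n+1}=f_{\alpha_n}(s_n)$. By Eq.~(\ref{cohort}), $\E[1-X_n(s_n)]=O(\eta)$. Hence $r_{10}=O(\eta)$, and the law $\nu$ of $s_n$ satisfies $\nu=\nu\Pi+O(\eta)$. Since $I-\Pi$ is invertible on vectors with sum zero, $\nu=\pi+O(\eta)$.

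(b) Let $V$ be the set of ordered pairs of images that no word merges. It is nonempty and symmetric, and both maps send it into itself. By connectedness, every $s$ has a partner $s'$ with $(s,s')\in V$.

Put $Y=f_{\alpha_0}X_0$. Some image has mean mass at least $1/|S|$, and a nonempty word of length at most $|S|$ leads from it to any given $s'$. Hence $\E Y(s')\ge c_1:=(e_0/2)^{|S|}/|S|$ for all $s'$. Let $y=\E\sum_{(s,s')\in V}X(s)X(s')$. Since $\xi_0$ is independent of $Y$, Eq.~(\ref{chain}) gives
\[
y\ge(1-\eta)^2y+2\eta(1-\eta)c_1 ,
\]
so $y\ge c_1/2$. Thus $\E[X(s)X(s')]\ge c_1/(2|S|^2)$ for some $s\ne s'$. For either action $\alpha$ and any two images,
\[
\E[X(f_\alpha s)X(f_\alpha s')]\ge(e_0/4)\,\E[X(s)X(s')].
\]
We apply this along a word that makes exactly one of $s,s'$ good, and obtain the bound on $r_{10}$.
\end{proof}

\subsection{The main theorem}

From now on $\epsilon'\le\eta$, which includes the standard case $\epsilon'=0$. All limits are taken as $\eta\to0$ with $\epsilon$ fixed, uniformly over $q$, $\mu$, $\epsilon'$ and the equilibrium. In particular, we may take $\mu=0$ or $q=1$. We say that a rule
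\begin{itemize}
\item \emph{survives} if $r\to1/(1+\epsilon)$ and $r_{10}\to0$;
\item \emph{$\delta$-collapses} if $\limsup\E|X(G)-1/2|\le\delta$.
\end{itemize}
For small $\delta$, collapse means that almost everybody is considered good by about half of the population.

A two-counter machine is a finite program that acts on two nonnegative integers, both initially zero. It can increase a counter, test it for zero, decrease it when it is positive, or halt with output 0 or 1. Such machines simulate Turing machines \cite{Minsky67}. Therefore no algorithm that halts on all machines accepts all those with output 0 and rejects all those with output 1 (recursive inseparability, see \cite{Rogers67}).

\begin{theorem}\label{thm:main}
Given a two-counter machine $\mathcal M$ and a rational $\delta\in(0,1/2)$, one can compute an assessment rule with the following properties for every $\epsilon\in(0,1/2]$.
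\begin{enumerate}
\item[(a)] If $\mathcal M$ halts with output 0, the rule survives.
\item[(b)] If $\mathcal M$ halts with output 1, the rule $\delta$-collapses.
\item[(c)] Let $\eta=\epsilon'=0$, and let everybody start with a specified good image $s_0$. Then the rule judges both actions, toward every recipient that can arise, as stern-judging does.
\end{enumerate}
\end{theorem}

The proof has three parts. We first show that a machine can be simulated with very inaccurate stopwatches. We then build a rule in which a slowly growing minority of observers acts as a stopwatch. Finally we show that the output determines every equilibrium.

\subsection{Computing with stopwatches}

A \emph{stopwatch program} has ten stopwatches and finitely many lines. Two lines, $\End_0$ and $\End_1$, are terminal. Every other line $a$ does one of the following:
\begin{itemize}
\item it jumps to a specified line;
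\item it resets a specified stopwatch and jumps to a specified line;
\item it polls a specified stopwatch, and jumps to $a^+$ if the answer is yes and to $a^-\ne a^+$ if it is no.
\end{itemize}
The first line, $\Start$, is a plain jump and is not the target of any jump. The next ten lines reset the ten stopwatches. One line is executed per \emph{tick}, and the \emph{age} of a stopwatch is the number of ticks since its latest reset.

Put $\Lambda=\lceil\log^2(1/\eta)\rceil$. An execution is \emph{admissible} if, given the past, a poll at age $A$ is answered yes with a probability $p$ such that
\begin{equation}
p\le\Lambda^2\eta A,\qquad\text{and}\qquad p\ge\Lambda^{-2}\min(1,\eta A)\ \text{ if }A\ge\eta^{-1/2}.
\label{admiss}
\end{equation}

\begin{lemma}\label{lem:watch}
From $\mathcal M$ one can compute a stopwatch program with the following property. If $\mathcal M$ halts with output $x$, the program reaches $\End_x$ within $\eta^{-7/8}$ ticks with probability $1-o(1)$, uniformly over admissible executions.
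\end{lemma}

\begin{proof}
It suffices to consider one arbitrary admissible execution for each $\eta$. We say that a stopwatch has \emph{exponent} $\theta$ at some stage if, with probability tending to one, its age is $\eta^{-\theta+o(1)}$, with a non-random bound on the $o(1)$. The number of stages will be finite and independent of $\eta$. At each stage we may therefore condition on the earlier ones having gone as described. All exponents in use will lie in $(3/4,6/7]$.

\emph{Trials.} A \emph{race} between stopwatches with exponents $\theta>\theta'$ polls them alternately until one says yes and wins. In each round they win with conditional probabilities $\eta^{1-\theta+o(1)}$ and $\eta^{1-\theta'+o(1)}$. This remains true for $\eta^{-1/3}$ ticks, and the probability of a longer race is smaller than any power of $\eta$. Hence the younger stopwatch wins with probability $\eta^{\theta-\theta'+o(1)}$.

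A \emph{trial} is a fixed list of races, possibly empty. It succeeds if the younger stopwatch wins each race. Its \emph{weight} $\gamma$ is the sum of the differences $\theta-\theta'$. Given the past, a trial succeeds with probability $\eta^{\gamma+o(1)}$, and its mean length is at most $\eta^{-1/4}$ for small $\eta$.

\emph{Comparing two weights.} Run two trials with weights $\gamma_1<\gamma_2\le1/4$ alternately until one succeeds. Take $\gamma\in(\gamma_1,\gamma_2)$. The first $\eta^{-\gamma}$ rounds last at most $\eta^{-2/3}$ ticks with probability $1-o(1)$, so no exponent changes. With probability $1-o(1)$, the first trial succeeds within these rounds and the second does not. Thus the program can find out which weight is smaller.

\emph{Setting a stopwatch.} Fix an integer $k\ge3$ and a trial of weight $\gamma$ that does not use the stopwatch $z$. Reset $z$ and make repeated \emph{attempts}. An attempt polls $z$ until it has said no once or yes $k$ times. In the latter case the trial is run. The procedure ends at the first successful trial. Put
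\begin{equation}
\theta=\frac{k+\gamma}{k+1}.
\label{set}
\end{equation}
Suppose that $\theta\in(3/4,6/7]$ and that $\theta$ is below the exponents of all other stopwatches in use. We claim that the procedure lasts $\eta^{-\theta+o(1)}$ ticks. It then gives $z$ the exponent $\theta$ and leaves the other exponents unchanged.

Take $\zeta\in(0,1/100)$ with $\theta+\zeta$ below the other exponents, and let $T_\pm=\eta^{-\theta\mp\zeta}$. The estimates for trials apply to every attempt begun by tick $T_+$. The probability that an attempt begun by tick $T_-$ ends the procedure is at most
\[
T_-(2\Lambda^2\eta T_-)^k\eta^{\gamma+o(1)}=\eta^{(k+1)\zeta+o(1)}\to0 .
\]
An attempt begun by tick $T_+$ reaches its trial with probability at most $(2\Lambda^2\eta T_+)^3\le\eta^{1/3}$. The mean total length of these trials is thus at most $T_+\eta^{1/3-1/4}=o(T_+)$. Outside an event of probability $o(1)$, a procedure that is still running at tick $T_+$ has therefore made at least $T_+/(3k)$ failed attempts since tick $T_+/2$. Each such attempt succeeds with conditional probability at least $p_*=(\eta T_+/2\Lambda^2)^k\eta^{\gamma+o(1)}$. Since $T_+p_*=\eta^{-(k+1)\zeta+o(1)}\to\infty$, so many failures have probability $o(1)$. As $\zeta$ is arbitrarily small, the claim follows.

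\emph{The simulation.} Counter values $(n_1,n_2)$ are stored in a bank of four stopwatches with exponents
\begin{equation}
\theta_0=\tfrac34+4\omega,\quad \theta_1=\theta_0+\omega,\quad \theta_2=\theta_1+g_1,\quad \theta_3=\theta_2+g_2,
\label{bank}
\end{equation}
where $\omega>0$ and $g_i=2^{-n_i}\omega$. Races between neighbors have weights $\omega$, $g_1$ and $g_2$. Any given combination of these with nonnegative integer coefficients is therefore the weight of a fixed trial.

To begin, set two auxiliary stopwatches with empty trials, first with $k=6$ and then with $k=5$. Their exponents are $6/7$ and $5/6$, which differ by $1/42$. Next set four stopwatches with $k=3$, using in turn 7, 6, 5 and 4 races between the auxiliary ones. The exponents decrease, and the largest is $19/24<5/6$. This gives Eq.~(\ref{bank}) with $\omega=1/168$ and $n_1=n_2=0$.

To test counter $i$, compare the weights $3g_i$ and $2\omega$. The first is larger if $n_i=0$ and smaller otherwise.

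To change each $n_i$ by $\Delta_i\in\{-1,0,1\}$, where $n_i+\Delta_i\ge0$, put $d_i=2^{1-\Delta_i}$. Set the four stopwatches of a second bank with $k=3$, using in turn the weights
\[
10\omega+d_1g_1+d_2g_2,\qquad 10\omega+d_1g_1,\qquad 10\omega,\qquad 8\omega .
\]
By Eq.~(\ref{set}), the new exponents satisfy Eq.~(\ref{bank}) with $\omega/2$ in place of $\omega$ and $n_i+\Delta_i$ in place of $n_i$. They are created in decreasing order, and the largest is at most $3/4+7\omega/2<\theta_0$. The claim therefore applies at each setting. The two banks then exchange roles.

Each instruction of $\mathcal M$ is thus replaced by a fixed piece of program, in two copies according to the bank in use. If $\mathcal M$ halts, the whole run lasts $\eta^{-6/7+o(1)}$ ticks and ends at the correct terminal line with probability $1-o(1)$.
\end{proof}

\subsection{The assessment rule}

Let the program of Lemma~\ref{lem:watch} have $\ell$ lines. Choose an even $L\ge2$, put $m=L+2\ell$, and choose $W\ge2$, in such a way that
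\begin{equation}
m(3/4)^{L-1}+2m/W\le\delta .
\label{param}
\end{equation}
Name the lines by the odd numbers $L+1,L+3,\dots,m-1$, with $\End_1=m-1$. We call these numbers \emph{signals}.

An observer reads each help as a \emph{message}, namely the number of refusals since the previous help, modulo $m$. An image is a quadruple $(t,\mathbf w,F,h)$, where
\begin{itemize}
\item $t\in\{0,\dots,m-1\}$ is the current count of refusals;
\item $\mathbf w=(w_0,\dots,w_W)$ lists the last $W+1$ messages, with the newest last;
\item $F$ is a set of raised flags, there being one flag for each stopwatch;
\item $h\in\{0,1\}$ is a stern-judging image.
\end{itemize}
The set $S$ consists of all such quadruples. We call $(t,\mathbf w)$ the \emph{record}.

The map $f_\aD$ adds one to $t$ modulo $m$ and replaces $h$ by $1-h$. The map $f_\aC$ appends the message $t$ to $\mathbf w$, drops the oldest message, and sets $t=0$. If the message is $\Start$, it raises all flags. If the message names a line that resets $z$, it lowers flag $z$. Nothing else changes.

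To define the good images, we assign to each list $\mathbf v$ of $W$ messages a phase and a set $\mathcal N(\mathbf v)$ of possible next messages.
\begin{itemize}
\item \emph{Running:} $\mathbf v$ ends with a nonterminal line $a$. Then $\mathcal N(\mathbf v)$ consists of the one or two successors of $a$.
\item \emph{Judging:} the last signal in $\mathbf v$ is $\End_1$, and fewer than $W-1$ messages follow it. Then $\mathcal N(\mathbf v)=\{0,\dots,L-1\}$.
\item \emph{Renewing:} the last signal in $\mathbf v$ is $\End_1$, and exactly $W-1$ messages follow it. Then $\mathcal N(\mathbf v)=\{\End_1\}$.
\item \emph{Standing:} all other cases. Then $\mathcal N(\mathbf v)$ consists of all even messages.
\end{itemize}
If $w_W\in\mathcal N(w_0,\dots,w_{W-1})$ or $w_W=\Start$, then $\mathbf w$ has the phase of $(w_1,\dots,w_W)$, and its set of \emph{expected} messages is $\mathcal N(w_1,\dots,w_W)$. Otherwise $\mathbf w$ is in the \emph{alarm} phase, and the only expected message is $\Start$.

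An image is good if and only if $t$ is an expected message and the following two conditions hold. In the judging phase, $h=1$. In the running phase, if the current line $a$ polls $z$ and $t=a^+$, flag $z$ is raised.

We can already prove part (c). Let $s_0$ have $t=0$, all messages 0, no raised flags and $h=1$. As long as all messages are even, the phase is standing and an image is good exactly when $t$ is even. Help is then given only at even counts, so all messages remain even. A refusal changes the parity of $t$ and so reverses the verdict. Helping a good recipient gives a good image. Helping a bad recipient gives $t=0$ in the alarm or running phase, which is bad. These are the four verdicts of stern-judging.

Two further properties follow from the definitions.

(P1) Since $m$ is even, $f_\aD^m$ is the identity. Each orbit $\{f_\aD^i(s):0\le i<m\}$ contains every value of $t$ and at least one good image. In the judging phase, one of the images with $t\in\{0,1\}$ has $h=1$.

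(P2) Suppose that only expected messages are sent. Then an alarm is followed by $\Start$, and after $\Start$ the messages trace a path through the program. After $\End_0$ the phase remains standing. After $\End_1$ it remains judging or renewing. The message $\Start$ is expected only in the alarm phase.

\subsection{The population runs the program}

Consider the chain (\ref{chain}) for this rule and small $\eta$. The positive constants $\kappa$ and $K$ depend only on the rule and on $\epsilon$, and may change from line to line. Given $\mathcal F_n$, a refusal has probability at least $\epsilon$, and a help has probability between $X_n(G)/2$ and $X_n(G)+\eta$.

The \emph{true record} at time $n$ is the one computed from the actual actions before $n$. Messages sent and phases refer to the true record unless we say otherwise. A cohort reads the true messages after it has seen one help, and it holds the true record after $W+2$ helps. Let $\rho_n$ be the mass of $X_n$ on images with a false record. A \emph{violation} is a help whose message is not expected.

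Some image $s_*$ has $\E\xi_0(s_*)\ge1/|S|$. Hence $\xi_0(s_*)\ge1/(2|S|)$ with probability at least $1/(2|S|)$. A \emph{seeding block} is a stretch of $m$ consecutive steps $k$, each with $\alpha_k=\aD$ and $\xi_k(s_*)\ge1/(2|S|)$. Put $H=\lfloor\eta^{-9/10}\rfloor$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Given $\mathcal F_n$, the next $m$ steps contain a help with probability at least $\kappa$, and they form a seeding block with probability at least $\kappa$.
\item[(ii)] $\E\rho_n\le K\eta$, and step $n$ is a violation with probability at most $K\eta$.
\item[(iii)] A portion of the cohorts born in a seeding block raises all flags at the next help. This portion has mass at least $\kappa\eta$ during the $H$ steps after the block.
\item[(iv)] Given $\mathcal F_n$, $\Start$ is sent in the next $2m$ steps with probability at least $\kappa\eta$.
\end{enumerate}
\end{lemma}

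\begin{proof}
(i) By (P1), $(f_\aD^iX_n)(G)\ge1/m$ for some $i<m$. If the first $i$ actions are refusals, the next is a help with probability at least $(1-\eta)^m/(2m)$. A seeding block has probability at least $(\epsilon/2|S|)^m$.

(ii) By (i), the time since the $(W+2)$th most recent help has a geometric tail. In particular, the true record is well defined. Only cohorts born since that help contribute to $\rho_n$. Given $\mathcal F_n$, a violation has probability at most $\rho_n+\eta$.

(iii) At the end of the block, its $m$ cohorts put mass at least $\eta(1-\eta)^m/(2|S|)$ on each image in the orbit of $s_*$. Further refusals permute this orbit. At the next help one of these images has $t=\Start$, so it raises all flags. The decay factor $(1-\eta)^H$ tends to one.

(iv) With probability at least $\kappa$, a seeding block occurs and is followed by refusals until the true count equals $\Start$. By (P1) the orbit of $s_*$ contains a good image. A help therefore follows with probability at least $\kappa\eta$.
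\end{proof}

Call a time $n$ \emph{regular} if every stretch of $\Lambda$ consecutive steps among the preceding $H$ steps contains both a help and a seeding block. By Lemma~\ref{lem:basic}(i), the probability that a given time is not regular is smaller than any power of $\eta$. At regular times, $\rho_n\le K\Lambda\eta$.

Suppose from now on that $\mathcal M$ halts with output $x$. Call a $\Start$ sent at step $n$ \emph{faulty} if the times $n+1,\dots,n+H$ are regular, none of these steps is a violation, and yet $\End_x$ is not sent in them.

\begin{lemma}\label{lem:run}
Given $\mathcal F_{n+1}$, a $\Start$ sent at step $n$ is faulty with probability $o(1)$, uniformly.
\end{lemma}

\begin{proof}
Regard each stretch from one help to the next as a tick. By (P2), the messages follow the program until the first violation. Consider a tick that polls $z$ at age $A$. Suppose that it begins at a regular time, at most $\eta^{-7/8}$ ticks after step $n$ and with no violation since. We check Eq.~(\ref{admiss}) for the probability that its message is $a^+$. Regularity covers the whole run so far, because $\Lambda\eta^{-7/8}=o(H)$.

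For the upper bound, consider a cohort born before the help that preceded the latest reset message for $z$. It has read that message and all later ones correctly, and none of them is $\Start$. Its flag $z$ is therefore down. So at the beginning of the tick, the mass with flag $z$ raised or with a false record is at most $K\Lambda\eta A$. This mass grows by at most $\eta$ with each refusal. Images outside it are bad when the true count is $a^+$. By Lemma~\ref{lem:basic}(i), the probability of the message $a^+$ is at most
\[
\sum_{j\ge0}(1-\kappa)^{\lfloor j/m\rfloor}\big(K\Lambda\eta A+(j+1)\eta\big)\le\Lambda^2\eta A .
\]

For the lower bound, let $A\ge\eta^{-1/2}$. At least $A-W-2$ steps lie between the reset and the $(W+2)$th most recent help. By regularity they contain at least $A/(2\Lambda)$ disjoint seeding blocks. By Lemma~\ref{lem:basic}(iii), each block contributes a separate mass $\kappa\eta$ that has raised all flags. This mass has read the true messages since then, so it still has flag $z$ raised, and it now holds the true record. With probability at least $\epsilon^m$, the tick begins with $a^+$ refusals. All this mass is then good. Hence the message is $a^+$ with probability at least $\kappa\eta A/\Lambda\ge\Lambda^{-2}\eta A$.

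Now define an execution of the program. As long as ticks begin under the conditions of the first paragraph, follow the chain, and answer a poll with yes exactly when the next message is $a^+$. From the first tick at which a condition fails, answer polls with fresh coins of probability $\min(1,\eta A)$. This execution is admissible. By Lemma~\ref{lem:watch}, it reaches $\End_x$ within $\eta^{-7/8}$ ticks with probability $1-o(1)$. If the $H$ times after $n$ are regular and free of violations, these ticks fit into $H$ steps and the execution agrees with the messages sent.
\end{proof}

\begin{lemma}\label{lem:phase}
With probability $1-o(1)$, the phase at time 0 is standing if $x=0$, and judging or renewing if $x=1$.
\end{lemma}

\begin{proof}
Fix $B>0$, and put $T=\lceil B/\eta\rceil$ and $I=[-2T,0)$. By Lemma~\ref{lem:basic}(iv), $\Start$ is sent in $[-T,0)$ with probability at least $1-e^{-\kappa B}-o(1)$. Each of the following events has probability $1-o(1)$.
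\begin{enumerate}
\item All times in $I$ are regular.
\item No violation occurs in $[-2H,0)$. This follows from Lemma~\ref{lem:basic}(ii), since $H\eta\to0$.
\item No violation in $I$ occurs during an alarm. Indeed, an alarm at a regular time requires a violation in the preceding $\Lambda$ steps, which has probability at most $K\Lambda\eta$. A further violation at that time has conditional probability at most $K\Lambda\eta$. Finally, $T\Lambda^2\eta^2\to0$.
\item No $\Start$ in $I$ is faulty. Indeed, each $\Start$ is either a violation or ends an alarm caused by one. The number of such messages in $I$ thus exceeds the number of violations by at most one, so its mean is bounded for fixed $B$. Now apply Lemma~\ref{lem:run}.
\end{enumerate}
Suppose that $\Start$ is sent in $[-T,0)$ and that these four events occur. Then $I$ contains a violation. The last one occurs before $-2H$ and not during an alarm. Either its message is $\Start$, or it causes an alarm that ends with $\Start$ within $\Lambda$ steps. This $\Start$ is not faulty, and no violation follows it before time 0. Hence $\End_x$ is sent, and by (P2) the phase at time 0 is as claimed. Since $B$ is arbitrary, the lemma follows.
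\end{proof}

\subsection{The two limits}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $t_n$ be the true count. By Lemmas~\ref{lem:basic}(ii) and \ref{lem:phase},
\[
\E\big|X_0(G)-\mathbf 1\{t_0\text{ even}\}\big|\to0 .
\]
Hence $r_{10}\to0$ and $r=\Pr[t_0\text{ even}]+o(1)$. The count $t_1$ is odd exactly when $t_0$ is even and $\alpha_0=\aD$. Stationarity gives $1-r=\epsilon r+o(1)$, so $r\to1/(1+\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We first show that exactly half of each column has $h=1$. This is the collapse found in \cite{Uchida13}, and we check that it persists when the actions depend on other components of the image. Let $Z=X(h=1)-X(h=0)$, and let $\sigma=1$ for a help and $\sigma=-1$ for a refusal. By Eq.~(\ref{equil}),
\[
Z\overset{d}{=}(1-q)Z'+q(1-2\mu)\sigma Z'' .
\]
If $\mu>0$, the triangle inequality for the mean-square norm gives $Z=0$. If $\mu=0$, then $0<q<1$, and equality in the triangle inequality forces $Z'=\sigma Z''$. These variables are independent, so they are constant. Since $\sigma=-1$ with positive probability, again $Z=0$.

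It follows that $|X_0(G)-1/2|\le\rho_0$ in the judging phase when $t_0<L$. Let $J_i$ be the probability of the judging phase with true count $i$. The count $i+1$ arises only from the count $i$ by a refusal, which does not change the phase. For $i<L$, this refusal has probability at most $3/4+\rho_0$. Hence $J_{i+1}\le\frac34J_i+o(1)$ for $i<L$, and $J_{i+1}\le J_i$ for all $i<m-1$. Therefore
\[
\sum_{i\ge L-1}J_i\le m(3/4)^{L-1}+o(1).
\]

Let $R_i$ be the corresponding probability for the renewing phase. Two helps given in this phase are at least $W$ steps apart, so such a help has probability at most $1/W$ per step. At count $m-1$ every image with the true record is good, so $R_{m-1}\le2/W+o(1)$. At any other count a help is a violation, so $R_i=R_{i+1}+o(1)$. Thus $\sum_iR_i\le2m/W+o(1)$.

By Lemma~\ref{lem:phase} and Eq.~(\ref{param}),
\begin{equation}
\Pr[\text{judging phase and }t_0<L-1]\ge1-\delta-o(1).
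\label{judge}
\end{equation}
Hence $\E|X(G)-1/2|\le\delta/2+o(1)$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor}
Let $\epsilon'=0$ and fix a rational $\epsilon\in(0,1/2]$. No algorithm that halts on every assessment rule can do any of the following.
\begin{enumerate}
\item[(i)] For a fixed $\delta\in(0,1/2)$, accept every rule that survives and reject every rule that $\delta$-collapses.
\item[(ii)] Produce a finite system of polynomial equations and inequalities with rational coefficients, in $q$, $\mu$, an unknown $\hat r$ and auxiliary unknowns, with this property: for all sufficiently small $\eta>0$ it has a real solution, and in every real solution $\hat r$ is within $1/20$ of the value of $r$ at some equilibrium.
\item[(iii)] For fixed $b,c$ with $(1-\epsilon)b>c$, decide whether a rare unconditional defector earns less than the residents at all equilibria for all sufficiently small $\eta>0$.
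\end{enumerate}
\end{corollary}

\begin{proof}
In each case we show that the algorithm would separate the machines with output 0 from those with output 1. For (i) this is immediate from Theorem~\ref{thm:main}.

For (ii), take $\delta=1/100$. For small $\eta$, all solutions have $\hat r>7/12$ if the output is 0, because $1/(1+\epsilon)\ge2/3$. All have $\hat r<7/12$ if the output is 1. The assertion that all solutions have $\hat r>7/12$ for all sufficiently small $\eta>0$ is a first-order sentence over the real numbers. Such sentences are decidable \cite{Tarski51}.

For (iii), take $\delta<c/(2b)$. Residents earn $(1-\epsilon)(b-c)r$. The column of a defector is updated as in Eq.~(\ref{equil}) with $\alpha=\aD$, so its mean is $(1-2\mu)f_\aD\E X+2\mu U$. The defector therefore earns $(1-\epsilon)br_\aD$, where $r_\aD=\E(f_\aD X)(G)+O(\eta)$. If the output is 0, then $r_\aD\to\epsilon/(1+\epsilon)$, and the defector earns less because $\epsilon b<b-c$. If the output is 1, Eq.~(\ref{judge}) gives $r_\aD\ge(1-\delta)/2-o(1)$ and $r\le(1+\delta)/2+o(1)$. The defector then earns more, because $b(1-\delta)>(b-c)(1+\delta)$.
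\end{proof}

\begin{remark}[Finite populations]\label{rem:finite}
Suppose that $\mu>0$ and that $(1-q)/\mu$ stays bounded. Then parts (a) and (b) of Theorem~\ref{thm:main} also hold for the stationary $N\times N$ image matrix, when $N\to\infty$ before $\eta\to0$. To see this, observe one game in the stationary state. The recipient's column, the donor's old column and the donor's new column all have the same law. By the law of large numbers, every limit law as $N\to\infty$ satisfies Eq.~(\ref{equil}), where $X'$ may now depend on $(X'',\alpha)$ and Eq.~(\ref{action}) holds conditionally on $X''$. The conditional law of $(\alpha,X')$ given $X''$ again defines a stationary chain (\ref{chain}). We used the independence of $\xi_n$ only for the probability of a seeding block and for the case $\mu=0$ in part (b). Here $\xi_n(s)\ge2q\mu/(\eta|S|)$ is bounded below for every $s$. With this bound in place of $1/(2|S|)$, any $m$ consecutive refusals form a seeding block, and the rest of the proof is unchanged.
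\end{remark}

\begin{remark}[Rules that repair mismatches]\label{rem:repair}
Delete $h$ and the judging and renewing phases, and treat $\End_1$ as a line that jumps to itself. The word $\aC\,\aD^{\Start}\,\aC^{W+1}$ then sends all images to one, so the rule repairs mismatches. Lemmas~\ref{lem:basic}--\ref{lem:phase} hold with the same proofs, with this loop in place of the two deleted phases. Output 0 still gives survival. For output 1, an image with the true record in the loop is good only at count $m-1$. As for $R_i$ above, all counts have the same limiting probability, so $r\to1/m$. Since $m$ can be taken arbitrarily large, no algorithm separates survival from an almost complete loss of cooperation, even among rules that repair all mismatches.
\end{remark}

\section{Discussion}

We asked which second-order assessment rules collapse under slightly private information. If both actions fail at fixed rates, a connected, reduced rule keeps its observers in agreement exactly when it repairs mismatches. If refusals never fail, or fail no more often than information does, the question is undecidable.

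Why does privacy make such a difference? Suppose that missed observations and assessment errors were shared by the whole population. Each individual would then have a single image, and the equilibrium would be a stationary law of a finite Markov chain, which linear algebra provides. Under private information, a reputation also contains the sizes of the dissenting minorities. A minority grows by an amount of order $\eta$ per game until it is corrected, so its size measures elapsed time. It affects play when one of its members is drawn as a donor. As $\eta\to0$, more and more orders of magnitude become available to these minorities, and a finite rule gains an unbounded memory. Frequent errors in both actions destroy this memory in a repairing rule, because every word, including one that erases all mismatches, then occurs often.

The result also shows the limits of the method of \cite{Uchida13}. There a cancellation reduces infinitely many moment equations to two. By Corollary~\ref{cor}(ii), no effective procedure achieves a comparable reduction for all rules. This is so even if the number of equations may depend on the rule and only a rough value of $r$ is required. The negative results extend to any class of higher-order rules that contains the second-order ones.

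Several restrictions should be kept in mind. Our rules have many images and were designed for the proof, and we do not suggest that any society uses them. The number of images must be unbounded for undecidability, since there are only finitely many rules of each size. The limits are reached only at very small $\eta$, and we make no claim of uncomputability at fixed error rates. For the search for good norms, the lesson is that a general test must restrict the rules, their size or the errors, as Theorem~\ref{thm:repair} does.

Two cases remain open. One is the limit in which $\epsilon$ vanishes together with $\eta$. The other concerns rules that do not repair mismatches when $\epsilon$ and $\epsilon'$ are both fixed and positive. For connected, reduced rules, Theorem~\ref{thm:repair} shows that disagreement persists there, but we do not know whether the limiting proportion of good images can always be computed.

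\begin{thebibliography}{99}

\bibitem{Sugden86} R. Sugden, The Economics of Rights, Co-operation and Welfare, Blackwell, 1986.

\bibitem{Nowak98} M.A. Nowak, K. Sigmund, Evolution of indirect reciprocity by image scoring, Nature 393 (1998) 573--577.

\bibitem{Ohtsuki04} H. Ohtsuki, Y. Iwasa, How should we define goodness? Reputation dynamics in indirect reciprocity, J. Theor. Biol. 231 (2004) 107--120.

\bibitem{Murase22} Y. Murase, M. Kim, S.K. Baek, Social norms in indirect reciprocity with ternary reputations, Sci. Rep. 12 (2022) 455.

\bibitem{Kandori92} M. Kandori, Social norms and community enforcement, Rev. Econ. Stud. 59 (1992) 63--80.

\bibitem{Pacheco06} J.M. Pacheco, F.C. Santos, F.A.C.C. Chalub, Stern-judging: a simple, successful norm which promotes cooperation under indirect reciprocity, PLoS Comput. Biol. 2 (2006) e178.

\bibitem{Uchida10} S. Uchida, Effect of private information on indirect reciprocity, Phys. Rev. E 82 (2010) 036111.

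\bibitem{Sigmund12} K. Sigmund, Moral assessment in indirect reciprocity, J. Theor. Biol. 299 (2012) 25--30.

\bibitem{Uchida13} S. Uchida, T. Sasaki, Effect of assessment error and private information on stern-judging in indirect reciprocity, Chaos Solitons Fractals 56 (2013) 175--180; arXiv:1308.3025.

\bibitem{Hilbe18} C. Hilbe, L. Schmid, J. Tkadlec, K. Chatterjee, M.A. Nowak, Indirect reciprocity with private, noisy, and incomplete information, Proc. Natl. Acad. Sci. USA 115 (2018) 12241--12246.

\bibitem{Okada18} I. Okada, T. Sasaki, Y. Nakai, A solution for private assessment in indirect reciprocity using solitary observation, J. Theor. Biol. 455 (2018) 7--15.

\bibitem{FO22} Y. Fujimoto, H. Ohtsuki, Reputation structure in indirect reciprocity under noisy and private assessment, arXiv:2203.12898 (2022).

\bibitem{FO23} Y. Fujimoto, H. Ohtsuki, Evolutionary stability of cooperation in indirect reciprocity under noisy and private assessment, arXiv:2302.03265 (2023).

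\bibitem{FO24} Y. Fujimoto, H. Ohtsuki, Evolutionary stability of cooperation by the leading eight norms in indirect reciprocity under noisy and private assessment, arXiv:2310.12581 (2023).

\bibitem{Murase24} Y. Murase, C. Hilbe, Indirect reciprocity under opinion synchronization, arXiv:2409.05551 (2024).

\bibitem{Lee21} S. Lee, Y. Murase, S.K. Baek, Local stability of cooperation in a continuous model of indirect reciprocity, arXiv:2104.02881 (2021).

\bibitem{Schmid23} L. Schmid, F. Ekbatani, C. Hilbe, K. Chatterjee, Quantitative assessment can stabilize indirect reciprocity under imperfect information, Nat. Commun. 14 (2023) 2086.

\bibitem{Marsan24} H. Marsan, M. Sablik, Characterization of the set of zero-noise limits measures of perturbed cellular automata, arXiv:2412.04672 (2024).

\bibitem{Gayral22} L. Gayral, M. Sablik, Arithmetical hierarchy of the Besicovitch-stability of noisy tilings, arXiv:2209.01949 (2022).

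\bibitem{Soloveichik08} D. Soloveichik, M. Cook, E. Winfree, J. Bruck, Computation with finite stochastic chemical reaction networks, Nat. Comput. 7 (2008) 615--633.

\bibitem{Henzinger98} T.A. Henzinger, P.W. Kopke, A. Puri, P. Varaiya, What's decidable about hybrid automata?, J. Comput. Syst. Sci. 57 (1998) 94--124.

\bibitem{Freivalds81} R. Freivalds, Probabilistic two-way machines, in: Mathematical Foundations of Computer Science, LNCS 118, Springer, 1981, pp. 33--45.

\bibitem{Volkov08} M.V. Volkov, Synchronizing automata and the \v{C}ern\'y conjecture, in: Language and Automata Theory and Applications, LNCS 5196, Springer, 2008, pp. 11--27.

\bibitem{Minsky67} M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

\bibitem{Rogers67} H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.

\bibitem{Tarski51} A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

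\end{thebibliography}

\end{document}
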